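# Goodness-of-Fit Testing for Polynomial-Size Restricted Boltzmann Machines Needs Nearly as Many Samples as Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted Boltzmann machines (RBMs) are a standard benchmark for goodness-of-fit tests of un-normalized models, but the number of samples that such a test needs has not been determined. We determine it up to one logarithmic factor. Consider Bernoulli RBMs with $M\ge16$ visible units, $2\le K\le 2^{\sqrt{M/2}}$ hidden units and unrestricted weights. For total variation distance $\varepsilon$ below an absolute constant, the minimax sample size lies between constant multiples of $MK/\varepsilon^2$ and $MK\log(MK)/\varepsilon^2$. The larger number suffices to learn the distribution, so the square-root advantage of testing over estimation disappears. The lower bound holds already for the uniform null. Up to polylogarithmic factors, it also holds for every RBM whose visible units keep a constant average variance given the hidden units, when the alternatives may have $K\ge M$ additional hidden units and $K/\varepsilon$ is polynomial in $M$. In that setting, every kernel Stein statistic with a fixed kernel stays at its null scale, under some alternative, for $\exp(\Omega(M^{1/3}))$ samples.

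## 1. Introduction

Checking a model usually takes far less data than fitting one. A distribution on $D$ points can be tested with order $\sqrt D/\varepsilon^2$ samples, whereas estimating it takes order $D/\varepsilon^2$ (Paninski, 2008). The same saving holds for product distributions and for several classes of Bayesian networks (Canonne et al., 2017; Daskalakis & Pan, 2017). It is the reason one can hope to validate a large model on a small held-out sample.

Tests based on Stein's method extend goodness-of-fit testing to models with intractable normalization constants (Chwialkowski et al., 2016; Liu et al., 2016). Yang et al. (2018) developed such a test for discrete spaces, based on the *kernelized discrete Stein discrepancy* (KDSD). They applied it to the Bernoulli *restricted Boltzmann machine* (RBM), where it was empirically more powerful than a two-sample test. RBMs remain a standard example in this literature (Liu et al., 2026). This raises three questions. How many samples does the best test for an RBM need? How much does it gain from knowing the model, as opposed to having samples from it? How close do kernel tests come?

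In this work, we show that hidden units remove the usual saving. Our main result (Theorem 5) concerns RBMs with $M\ge16$ visible units, $2\le K\le2^{\sqrt{M/2}}$ hidden units and unrestricted weights. For small $\varepsilon$, the minimax sample size $n^*$ satisfies

$$c\,\frac{MK}{\varepsilon^2}\;\le\; n^*\;\le\; C\,\frac{MK\log(MK)}{\varepsilon^2}.$$

Thus $n^*$ is nearly linear in the number of weights. The lower bound applies to tests that know the normalization constant and have unlimited computing time. Goodness-of-fit testing, two-sample testing and density estimation therefore have the same minimax sample complexity, up to a logarithmic factor. The proof hides weak signals at the leaves of a random decision tree. A known tree would give only $M\sqrt K/\varepsilon^2$, and the randomness of the tree supplies the other factor of $\sqrt K$.

We then show that the difficulty is not confined to a special null. Take any RBM whose visible units have constant average variance given the hidden units, and allow the alternatives $K\ge M$ additional hidden units, with $K/\varepsilon$ polynomial in $M$. Then $MK/\varepsilon^2$ samples are still needed, up to polylogarithmic factors (Theorem 7). No mixing assumption is made. In the same setting, every fixed kernel has an alternative under which its test statistic stays at its null scale for superpolynomially many samples (Theorem 12).

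The new contributions are the lower bounds. The upper bound follows from classical methods, and its test is not computationally efficient. We do not close the logarithmic gap.

**Outline.** Section 2 fixes notation. Section 3 constructs the hard alternatives, and Section 4 proves the minimax theorem. Section 5 treats a given null RBM. We discuss related work in Section 6, give applications in Section 7, and conclude in Section 8. Two auxiliary lemmas are proved in the Appendix.

## 2. Notation and Preliminaries

An RBM has visible units $\mathbf x\in\{\pm1\}^M$, hidden units $\mathbf h\in\{0,1\}^K$, and joint probability mass function (pmf) proportional to $\exp\{\mathbf x^\mathsf T\mathbf W\mathbf h+\mathbf b^\mathsf T\mathbf x+\mathbf c^\mathsf T\mathbf h\}$. Only $\mathbf x$ is observed. Its pmf is

$$p(\mathbf x)=\frac1Z\,e^{\mathbf b^\mathsf T\mathbf x}\prod_{k=1}^K\big(1+e^{\mathbf w_k^\mathsf T\mathbf x+c_k}\big),\tag{1}$$

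where the $\mathbf w_k$ are the columns of $\mathbf W$. Let $\mathcal R_{M,K}$ be the set of these pmfs. It increases with $K$, and it is unchanged if the visible units are coded in $\{0,1\}$. We write $p_0$ for the uniform pmf and $\mathrm{TV}$ for total variation distance. Throughout, $0<\varepsilon\le\varepsilon_0:=1/2000$. No constants are optimized.

**Definition 1** (Sample complexity). *Let $n^*(p,K,\varepsilon)$ be the least $n$ for which some possibly randomized test, given $n$ i.i.d. samples, rejects with probability at most $1/3$ under $p$, and with probability at least $2/3$ under every $q\in\mathcal R_{M,K}$ with $\mathrm{TV}(p,q)\ge\varepsilon$. The test may depend arbitrarily on $p$.*

We use three standard facts.

**Second moments.** If $p$ is positive and $q,q'$ are i.i.d. random pmfs, then (Ingster & Suslina, 2003)

$$4\,\mathrm{TV}\big(\mathbb E\,q^{\otimes n},p^{\otimes n}\big)^2\le\mathbb E\Big(\sum_{\mathbf x}\frac{q(\mathbf x)q'(\mathbf x)}{p(\mathbf x)}\Big)^n-1.\tag{2}$$

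**Hypercontractivity.** Write $\mathbf w^S=\prod_{i\in S}w_i$. If $F(\mathbf w)=\sum_S\widehat F(S)\mathbf w^S$ on the uniform cube, then $\|F\|_4^2\le\sum_S3^{|S|}\widehat F(S)^2$ (O'Donnell, 2014, Chapter 9).

**Decoupling.** Let $X_i$ be independent centered random vectors, and let $(X_i')$ be an independent copy of $(X_i)$. Then (Vershynin, 2018, Section 6.1)

$$\mathbb E\exp\Big\{\sum_{i\ne j}B_{ij}\langle X_i,X_j\rangle\Big\}\le\mathbb E\exp\Big\{4\sum_{i\ne j}B_{ij}\langle X_i,X_j'\rangle\Big\}.\tag{3}$$

## 3. Randomly Gated Alternatives

We split the visible units as $\mathbf x=(\mathbf y,\mathbf z)$. The block $\mathbf y$ selects a leaf of a decision tree. The leaf selects a direction in which $\mathbf z$ has slightly increased variance.

### 3.1. Spikes

In this subsection, $m\ge8$, and norms and inner products refer to the uniform distribution on $\{\pm1\}^m$.

**Definition 2** (Spike). *For $\mathbf w,\mathbf z\in\{\pm1\}^m$, let*

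$$g_{\mathbf w}(\mathbf z):=\frac12\prod_{i=1}^m\Big(1+\frac{w_iz_i}{\sqrt m}\Big)+\frac12\prod_{i=1}^m\Big(1-\frac{w_iz_i}{\sqrt m}\Big)-1=\sum_{|S|\ge2\text{ even}}m^{-|S|/2}\,\mathbf w^S\mathbf z^S .$$

This function has mean zero in $\mathbf z$ for each $\mathbf w$, and mean zero in $\mathbf w$ for each $\mathbf z$.

**Lemma 1.** *We have $\|g_{\mathbf w}\|_2\le1$ and $\|g_{\mathbf w}\|_1\ge1/400$. For fixed $\mathbf w'$ and uniform $\mathbf w$,*

$$\mathbb E\exp\{m|\langle g_{\mathbf w},g_{\mathbf w'}\rangle|/4\}\le2.$$

*Proof.* Put $s_i=w_iw_i'$ and $s=\sum_is_i$. Then

$$\langle g_{\mathbf w},g_{\mathbf w'}\rangle=\tfrac12\prod_i(1+s_i/m)+\tfrac12\prod_i(1-s_i/m)-1 .$$

This is at most $\cosh(s/m)-1\le s^2/m^2$, which gives $\|g_{\mathbf w}\|_2\le1$. By the AM–GM inequality, it is at least $(1-m^{-2})^{m/2}-1\ge-1/m$. Hence $m|\langle g_{\mathbf w},g_{\mathbf w'}\rangle|\le1+s^2/m$. The exponential bound follows from $\mathbb E\,e^{s^2/(4m)}\le\sqrt2$.

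Next, $\|g_{\mathbf w}\|_2^2\ge\binom m2m^{-2}\ge1/4$ and $\|g_{\mathbf w}\|_4\le1+(1+7/m)^{m/4}\le7$. Hölder's inequality gives $\|g_{\mathbf w}\|_1\ge\|g_{\mathbf w}\|_2^3/\|g_{\mathbf w}\|_4^2\ge1/400$. □

The next lemma controls many dependent overlaps at once. Its bound depends on the number of spikes only through a Frobenius norm.

**Lemma 2.** *Let $\mathbf A$ be a nonnegative $N\times N$ matrix whose row and column sums are at most one. Let $\mathbf w_1,\dots,\mathbf w_N,\mathbf w_1',\dots,\mathbf w_N'$ be independent and uniform. For $0\le\lambda\le m/8$,*

$$\Psi(\lambda,\mathbf A):=\mathbb E\exp\Big\{\lambda\sum_{u,v}A_{uv}\langle g_{\mathbf w_u},g_{\mathbf w_v'}\rangle\Big\}\le\exp\Big\{\frac{18\lambda^2}{m^2}\|\mathbf A\|_F^2\Big\}.$$

*Proof.* Condition on the $\mathbf w_v'$. Put $f_u=\sum_vA_{uv}g_{\mathbf w_v'}$ and $F_u(\mathbf w)=\langle g_{\mathbf w},f_u\rangle$. The Fourier coefficients of $F_u$ are $m^{-|S|/2}\widehat f_u(S)$, and they vanish for $|S|<2$. By hypercontractivity,

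$$\|F_u\|_4^2\le9\|f_u\|_2^2/m^2.$$

Lemma 1 and Jensen's inequality give $\mathbb E\,e^{2\lambda|F_u|}\le2$. Using $e^t\le1+t+\frac12t^2e^{|t|}$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\,e^{\lambda F_u}\le1+\lambda^2\|F_u\|_4^2\le\exp\{\gamma\|f_u\|_2^2\},\qquad\gamma:=9\lambda^2/m^2 .$$

Since the $\mathbf w_u$ are independent,

$$\Psi(\lambda,\mathbf A)\le\mathbb E\exp\Big\{\gamma\sum_{v,v'}(\mathbf A^\mathsf T\mathbf A)_{vv'}\langle g_{\mathbf w_v'},g_{\mathbf w_{v'}'}\rangle\Big\}.$$

The diagonal terms contribute at most $\gamma\|\mathbf A\|_F^2$ to the exponent. Let $\mathbf B$ be $\mathbf A^\mathsf T\mathbf A$ with its diagonal set to zero. By Eq. (3),

$$\Psi(\lambda,\mathbf A)\le e^{\gamma\|\mathbf A\|_F^2}\,\Psi(4\gamma,\mathbf B).\tag{4}$$

The matrix $\mathbf B$ again satisfies the hypotheses, and $\|\mathbf B\|_F\le\|\mathbf A\|_F$ because $\|\mathbf A\|_{\rm op}\le1$. Since $\gamma\le9/64$ and $m\ge8$, we have $4\gamma\le m/8$ and $9(4\gamma)^2/m^2\le\gamma/2$. We may therefore iterate Eq. (4), and $\gamma$ at least halves at each step. The remaining factor is at most $e^{4\gamma N}$ for the current $\gamma$, so it tends to one. Summing the geometric series completes the proof. □

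### 3.2. Random Decision Trees

**Definition 3** (Random tree). *Fix $k\ge0$, and divide the coordinates of $\mathbf y\in\{\pm1\}^{k^2}$ into $k$ pools of size $k$. For $0\le j<k$, assign to each node $u\in\{\pm1\}^j$ a uniformly random coordinate $i(u)$ from pool $j+1$, independently over nodes. Starting at the empty string, move from $u$ to $(u,y_{i(u)})$. Let $T(\mathbf y)\in\{\pm1\}^k$ be the leaf reached.*

The $N=2^k$ leaves partition the cube into subcubes of probability $1/N$. For two trees $T,T'$ and uniform $\mathbf y$, define the doubly stochastic matrix

$$A_{uv}:=N\,\mathbb P_{\mathbf y}\big(T(\mathbf y)=u,\ T'(\mathbf y)=v\big).\tag{5}$$

If $T=T'$, then $\|\mathbf A\|_F^2=N$. For independent trees, it is of constant order and has an exponential tail.

**Lemma 3.** *If $T,T'$ are independent random trees and $0\le\gamma\le e^{-2}$, then $\mathbb E\exp\{\gamma\|\mathbf A\|_F^2\}\le\exp\{e^2\gamma\}$.*

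*Proof.* Let $\mathbf A^{(j)}$ be the matrix (5) for the trees cut at depth $j$, with $2^j$ in place of $N$. Put $\Phi_j=\|\mathbf A^{(j)}\|_F^2$. Then $\Phi_0=1$, which settles the case $k=0$.

Consider nodes $u,v$ at depth $j$. The coordinates in pool $j+1$ are independent of the event that $u$ and $v$ are reached. If $i(u)\ne i'(v)$, the entry $A^{(j)}_{uv}$ is replaced by four entries of half its size. If $i(u)=i'(v)$, it is replaced by two entries of the same size and two zeros. Thus

$$\Phi_{j+1}=\Phi_j+\sum_u\zeta_u,\qquad\zeta_u:=\sum_v\big(A^{(j)}_{uv}\big)^2\,\mathbb I\{i(u)=i'(v)\}.$$

Condition on $T'$ and on the assignments of $T$ at depths less than $j$. The $\zeta_u$ are then independent, lie in $[0,1]$, and have total mean $\Phi_j/k$. Hence, for $0\le t\le1$,

$$\mathbb E\,e^{t\Phi_{j+1}}\le\mathbb E\exp\Big\{\Big(t+\frac{e^t-1}k\Big)\Phi_j\Big\}\le\mathbb E\,e^{t(1+2/k)\Phi_j}.$$

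Apply this $k$ times, starting from $t=\gamma$. The parameter never exceeds $e^2\gamma\le1$. □

### 3.3. Realization by Hidden Units

Given a tree $T$, vectors $\mathbf w=(\mathbf w_u)$ indexed by its leaves, and $0<\beta\le1/2$, define a pmf on $M=k^2+m$ visible units by

$$q_{T,\mathbf w}(\mathbf y,\mathbf z):=2^{-M}\big(1+\beta\,g_{\mathbf w_{T(\mathbf y)}}(\mathbf z)\big).\tag{6}$$

**Lemma 4.** *The pmf $q_{T,\mathbf w}$ is a limit of elements of $\mathcal R_{M,2N}$.*

*Proof.* Let $a=\operatorname{artanh}(m^{-1/2})$. For any real $c$,

$$(1+e^{c+a\mathbf w_u^\mathsf T\mathbf z})(1+e^{c-a\mathbf w_u^\mathsf T\mathbf z})=1+e^{2c}+2e^c(\cosh a)^m\big(1+g_{\mathbf w_u}(\mathbf z)\big).$$

This is a constant multiple of $1+\beta(c)g_{\mathbf w_u}$, and neither the constant nor $\beta(c)$ depends on $u$. The function $\beta(c)$ is continuous, tends to zero as $c\to-\infty$, and has $\beta(0)\ge1/2$. Choose $c$ with $\beta(c)=\beta$.

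For a leaf $u$, let $D_u(\mathbf y)=\sum_{j=1}^k(1-u_jy_{i(u_1,\dots,u_{j-1})})$. This affine function is zero if $T(\mathbf y)=u$ and at least two otherwise. Give each leaf two hidden units, with inputs $c\pm a\mathbf w_u^\mathsf T\mathbf z-\tau D_u(\mathbf y)$, and set $\mathbf b=\mathbf 0$. As $\tau\to\infty$, all factors in Eq. (1) tend to one, except the two that belong to $T(\mathbf y)$. □

## 4. Minimax Sample Complexity

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for $M\ge16$, $2\le K\le2^{\sqrt{M/2}}$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\frac{MK}{\varepsilon^2}\le n^*(p_0,K,\varepsilon)\le\sup_{p\in\mathcal R_{M,K}}n^*(p,K,\varepsilon)\le C\,\frac{MK\log(2MK)}{\varepsilon^2}.$$

*The last inequality holds for all $M,K\ge1$.*

*Proof. Lower bound:* Let $k=\lfloor\log_2(K/2)\rfloor$, $N=2^k$, $m=M-k^2$ and $\beta=1000\varepsilon$. Then $K/4<N\le K/2$ and $m\ge M/2\ge8$. Draw a random tree and independent uniform vectors $\mathbf w_u$. By Lemma 1, every realization satisfies

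$$\mathrm{TV}(q_{T,\mathbf w},p_0)\ge\beta/800>\varepsilon.$$

For two independent draws,

$$\sum_{\mathbf x}\frac{q_{T,\mathbf w}(\mathbf x)\,q_{T',\mathbf w'}(\mathbf x)}{p_0(\mathbf x)}=1+\frac{\beta^2}N\sum_{u,v}A_{uv}\langle g_{\mathbf w_u},g_{\mathbf w_v'}\rangle .$$

Suppose that $\lambda:=n\beta^2/N\le m/100$. Apply Eq. (2) and the bound $(1+t)^n\le e^{nt}$ for $t\ge-1$. Then apply Lemma 2 conditionally on the trees, followed by Lemma 3. This gives

$$4\,\mathrm{TV}\big(\mathbb E\,q_{T,\mathbf w}^{\otimes n},p_0^{\otimes n}\big)^2\le\mathbb E\exp\Big\{\frac{18\lambda^2}{m^2}\|\mathbf A\|_F^2\Big\}-1\le e^{0.0018\,e^2}-1<0.02.$$

By Lemma 4, we may replace each of the finitely many $q_{T,\mathbf w}$ by an element of $\mathcal R_{M,K}$ that is still $\varepsilon$-far from $p_0$, while keeping the mixture within distance $0.1$ of $p_0^{\otimes n}$. A test as in Definition 1 would force this distance to be at least $1/3$. Therefore

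$$n^*(p_0,K,\varepsilon)>\frac{Nm}{100\beta^2}\ge10^{-9}\,\frac{MK}{\varepsilon^2}.$$

*Upper bound:* Let $\mathcal A$ consist of the sets $\{\mathbf x:q(\mathbf x)>q'(\mathbf x)\}$ with $q,q'\in\mathcal R_{M,K}$. Code the visible units in $\{0,1\}$, and put $P=(M+1)(K+1)$. For fixed $\mathbf x$, Eq. (1) is a polynomial of degree at most $P$ in the $P$ variables $1/Z$, $e^{b_i}$, $e^{c_k}$ and $e^{W_{ik}}$.

By Warren's theorem, $s\ge v$ polynomials of degree at most $d$ in $v$ variables have at most $(8eds/v)^v$ sign patterns (see Goldberg & Jerrum, 1995). If $\mathcal A$ shatters $s\ge2P$ points, it follows that $2^s\le(4es)^{2P}$. So $\mathcal A$ has VC dimension $V=O(P\log P)$. The empirical distribution $\widehat q_n$ then satisfies (Devroye & Lugosi, 2001)

$$\mathbb E\sup_{E\in\mathcal A}|\widehat q_n(E)-q(E)|\le C\sqrt{V/n}.\tag{7}$$

For $p,q\in\mathcal R_{M,K}$, we have $\sup_{E\in\mathcal A}|q(E)-p(E)|=\mathrm{TV}(p,q)$. Reject when $\sup_{E\in\mathcal A}|\widehat q_n(E)-p(E)|>\varepsilon/2$. By Markov's inequality, $O(V/\varepsilon^2)$ samples suffice. □

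**Remark 6** (Role of the tree). *With a fixed tree, $\|\mathbf A\|_F^2=N$, and the same argument gives only $M\sqrt K/\varepsilon^2$. A test that knows the partition can add up weak evidence across its cells. Lemma 3 removes this possibility.*

## 5. Testing a Given RBM

We now ask whether the lower bound persists for a null with strong interactions. We need only assume that the visible units are not nearly determined by the hidden ones. Given $\mathbf h$, the visible units are independent, with variances $v_i(\mathbf h)=\operatorname{sech}^2(b_i+(\mathbf W\mathbf h)_i)$.

**Definition 4** (Unfrozen RBM). *For $0<\delta<1$, an RBM is* $\delta$-unfrozen *if*

$$\mathbb P_{\mathbf h}\Big(\sum_{i=1}^Mv_i(\mathbf h)<\delta M\Big)\le e^{-\delta M}.$$

For example, if $\|\mathbf b+\mathbf W\mathbf h\|_2^2\le B^2M$ for all $\mathbf h$, then the RBM is unfrozen with $\delta=\frac12\operatorname{sech}^2(\sqrt2B)$. This holds with high probability when there are $O(M)$ hidden units, the weights are independent centered Gaussians of variance $O(1/M)$, and the biases are standard Gaussians. The implied constants may be arbitrarily large. The scaling used by Yang et al. (2018) is included.

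**Theorem 7.** *For each $\delta$, there are $c,C>0$ with the following property. Let $p\in\mathcal R_{M,K_0}$ be $\delta$-unfrozen, and let $\varepsilon\le\varepsilon_0$. Suppose that $K$ and $L$ satisfy*

$$L\ge\log(MK/\varepsilon),\qquad\min\{M,K/L^2\}\ge CL.\tag{8}$$

*Then*

$$n^*(p,K_0+K,\varepsilon)\ge c\,\frac{K\min\{M,K/L^2\}}{\varepsilon^2L^2}.$$

Suppose that $K\ge M$, that $K/\varepsilon$ is polynomial in $M$, and that $M$ is large. Take $L=\log(MK/\varepsilon)$. Theorems 5 and 7 then show that *every* $\delta$-unfrozen $p\in\mathcal R_{M,K}$ satisfies

$$\frac{c\,MK}{\varepsilon^2L^4}\le n^*(p,2K,\varepsilon)\le\frac{C\,MKL}{\varepsilon^2}.$$

The additional hidden units are essential to our proof. We make no such claim for alternatives with the same number of hidden units as a given null.

To prove Theorem 7, we multiply $p$ by many weak periodic functions of random linear forms, and then realize the product with hidden units. Constants in this section depend only on $\delta$.

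### 5.1. Periodic Perturbations

The assumption on $p$ enters only through the next lemma, which is proved in the Appendix.

**Lemma 8.** *There are $c_1,c_2\in(0,1)$ and $m_0$ with the following property. For $m_0\le m\le M$, there is a set $I$ of $m$ coordinates such that, for $1\le r\le m$ and independent $\mathbf x_t,\mathbf x_t'\sim p$,*

$$\mathbb P\Big(\Big\|\sum_{t=1}^r(\mathbf x_t-\mathbf x_t')_I\Big\|_2^2<c_1rm\Big)\le e^{-2c_2m}.$$

Set

$$\sigma^2=80L/c_1,\qquad N_0=\lfloor K/(C_0L^2)\rfloor,\qquad m=\min\{M,N_0\},$$

where the constant $C_0$ is chosen in Lemma 11. By taking $C$ large in Eq. (8), we may assume that $m/L$ and $L$ exceed any required constant. Note also that $m,N_0,1/\varepsilon\le e^L$.

Let $\boldsymbol\omega$ have independent $\mathcal N(0,\sigma^2/m)$ coordinates on $I$ and vanish elsewhere. Let $\varphi$ be independent and uniform on $[0,2\pi]$. For $0<\eta\le1/12$, define

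$$\vartheta_\eta(t):=\sum_{k\in\mathbb Z}\eta^{k^2}e^{\mathrm ikt},\qquad\xi(\mathbf x):=\vartheta_\eta(\boldsymbol\omega^\mathsf T\mathbf x+\varphi)-1 .$$

Then $\xi$ is real, and $|\xi|\le\sum_{k\ne0}\eta^{k^2}\le3\eta\le1/4$. Call a positive pmf $\rho$ *tame* if $\mathbb E_p(\rho/p)^2\le e^{3L}$, and write $\widehat\rho(\boldsymbol\omega)=\mathbb E_{\mathbf x\sim\rho}e^{\mathrm i\boldsymbol\omega^\mathsf T\mathbf x}$.

**Lemma 9.** *Let $\rho$ be tame, and let $\rho_\xi\propto\rho\,(1+\xi)$. Then $\mathbb E|\widehat\rho(\boldsymbol\omega)|^2\le4e^{-40L}$. If $n\eta^2\le c_2m/200$, then*

$$\mathrm{TV}(\mathbb E\,\rho_\xi^{\otimes n},\rho^{\otimes n})\le e^{-3L}.$$

*Proof.* Let $r=\lfloor c_2m/(43L)\rfloor\ge1$, and let $\mathbf D$ be the sum in Lemma 8, now formed with samples from $\rho$. By the Cauchy–Schwarz inequality, the event in that lemma has probability at most $e^{3Lr-c_2m}\le e^{-40Lr}$ under $\rho^{\otimes2r}$. For every $a\ge1$, therefore,

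$$\mathbb E|\widehat\rho(a\boldsymbol\omega)|^{2r}=\mathbb E\exp\Big\{-\frac{a^2\sigma^2\|\mathbf D\|_2^2}{2m}\Big\}\le2e^{-40Lr}.$$

So $\|\widehat\rho(a\boldsymbol\omega)\|_{2r}\le2e^{-20L}$, which implies the first claim.

For an independent copy $\xi'$, we have $\sum_{\mathbf x}\rho_\xi\rho_{\xi'}/\rho=1+R$, where

$$R=\frac{\operatorname{Cov}_\rho(\xi,\xi')}{(1+\mathbb E_\rho\xi)(1+\mathbb E_\rho\xi')},\qquad|R|\le16\eta^2.$$

Expanding the two series gives

$$|\operatorname{Cov}_\rho(\xi,\xi')|\le\sum_{k,k'\ne0}\eta^{k^2+k'^2}\Big(|\widehat\rho(k\boldsymbol\omega+k'\boldsymbol\omega')|+|\widehat\rho(k\boldsymbol\omega)|\Big).$$

Each argument has the law of $a\boldsymbol\omega$ for some $a\ge1$. By Minkowski's inequality, $\|R\|_{2r}\le64\eta^2e^{-20L}$. By Markov's inequality,

$$\mathbb P(|R|>64\eta^2e^{-10L})\le e^{-20Lr}\le e^{-c_2m/5}.$$

Consequently,

$$\mathbb E(1+R)^n\le\exp\{64n\eta^2e^{-10L}\}+\exp\{16n\eta^2-c_2m/5\}\le1+e^{-6L}.$$

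Now apply Eq. (2). □

For $1\le N\le N_0$, take $\eta=40\varepsilon/\sqrt N$ and independent copies $\xi_1,\dots,\xi_N$ of $\xi$. Define

$$f_j:=\prod_{i\le j}(1+\xi_i),\qquad Z_j:=\mathbb E_pf_j,\qquad\rho_j:=pf_j/Z_j,\qquad0\le j\le N.$$

The next lemma is a moment calculation, also given in the Appendix.

**Lemma 10.** *For each $j$, with probability at least $1-9e^{-3L}$, the pmf $\rho_j$ is tame and $|Z_j-1|\le0.4\varepsilon$. Moreover, $\mathrm{TV}(\rho_N,p)\ge2\varepsilon$ with probability at least $1/270$.*

### 5.2. Realization by Hidden Units

The logarithm of Eq. (1) is convex in $\mathbf x$, so hidden units cannot produce a periodic factor by themselves. They can, however, produce a periodic factor times the exponential of a convex quadratic. On the cube, further hidden units can then complete the quadratic to a constant.

**Lemma 11.** *For a suitable constant $C_0$, there are a random $\widetilde q\in\mathcal R_{M,K_0+K}$ and a random function $\ell$ with values in $[0,1]$ such that $\mathbb E\,\ell(\mathbf x)\le e^{-15L}$ for every $\mathbf x$, and $\widetilde q\propto pf_N(1-\ell)$ unless $\ell\equiv1$.*

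*Proof.* For $\alpha>0$, put

$$\Pi_{\alpha,J}(t):=\prod_{j=1}^J\big(1+e^{\alpha(t-j+1/2)}\big)\big(1+e^{\alpha(-t-j+1/2)}\big).$$

If $t$ is affine in $\mathbf x$, this is the contribution of $2J$ hidden units. By Jacobi's triple product identity, $\Pi_{\alpha,\infty}(t)$ is a constant multiple of $\sum_{j\in\mathbb Z}e^{\alpha jt-\alpha j^2/2}$. Poisson summation then gives

$$\Pi_{\alpha,\infty}(t)=C_\alpha\,e^{\alpha t^2/2}\,\vartheta_{\exp(-2\pi^2/\alpha)}(2\pi t).\tag{9}$$

Bounding each omitted factor by $1+u\le e^u$ and summing a geometric series, we get

$$1-\frac2\alpha e^{-\alpha(J-|t|)}\le\frac{\Pi_{\alpha,J}(t)}{\Pi_{\alpha,\infty}(t)}\le1.\tag{10}$$

*Periodic factors.* Take $\alpha=2\pi^2/\log(1/\eta)$, which lies in $[1/L,8]$. Put $t_j(\mathbf x)=(\boldsymbol\omega_j^\mathsf T\mathbf x+\varphi_j)/(2\pi)$. By Eq. (9), $\prod_j\Pi_{\alpha,\infty}(t_j)$ equals $f_N(\mathbf x)\exp\{\mathbf x_I^\mathsf T\boldsymbol\Gamma\mathbf x_I/(2L)\}$ times the exponential of an affine function. Here

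$$\boldsymbol\Gamma:=\frac{\alpha L}{4\pi^2}\sum_{j=1}^N\boldsymbol\omega_j\boldsymbol\omega_j^\mathsf T$$

is regarded as an $m\times m$ matrix. We cancel the affine function by adjusting the visible biases.

*Completing the quadratic.* The norm of an $m\times N$ standard Gaussian matrix exceeds $\sqrt m+\sqrt N+\sqrt{N_0}$ with probability at most $e^{-N_0/2}$. Outside that event, $\|\boldsymbol\Gamma\|_{\rm op}\le\Lambda:=9\sigma^2LN_0/m$. On that event, set $\widetilde q=p$ and $\ell\equiv1$.

Otherwise, take a uniformly random orthonormal basis $\mathbf o_1,\dots,\mathbf o_m$, and put $t_i'(\mathbf x)=\mathbf o_i^\mathsf T(\Lambda\mathbf I-\boldsymbol\Gamma)^{1/2}\mathbf x_I$. On the cube,

$$\mathbf x_I^\mathsf T\boldsymbol\Gamma\mathbf x_I+\sum_it_i'(\mathbf x)^2=\Lambda m .$$

Thus multiplying by $\prod_i\Pi_{1/L,\infty}(t_i')$ removes the quadratic. It introduces $m$ further periodic factors, each within $3e^{-19L}$ of one.

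*Truncation.* Fix $\mathbf x$. By the Gaussian and spherical tail bounds, each of the inequalities

$$|t_j|\le1+\sigma\sqrt{40L},\qquad|t_i'|\le\sqrt{40\Lambda L}$$

fails with probability at most $2e^{-20L}$. Let $J$ and $J'$ be the least integers that exceed these respective bounds by at least $20L^2$. Then $J=O(L^2)$ and $J'=O(L^2N_0/m)$, with constants independent of $C_0$. Truncate the two kinds of product at $J$ and $J'$. For a suitable $C_0$, the number of hidden units used is

$$2NJ+2mJ'\le C_0L^2N_0\le K.$$

Adding these units to $p$ gives $\widetilde q\propto pf_N(1-\ell)$. Here $1-\ell$ is the product of the $N+m$ ratios in Eq. (10) and the $m$ further periodic factors, each of the latter divided by $1+3e^{-19L}$. All these factors lie in $(0,1]$, so

$$\mathbb E\,\ell(\mathbf x)\le e^{-N_0/2}+(N+m)\big(2e^{-20L}+2Le^{-20L}+6e^{-19L}\big)\le e^{-15L}.\qquad\square$$

The pmf $\widetilde q$ is obtained from $\rho_N$ by rejecting $\mathbf x$ with probability $\ell(\mathbf x)$. Hence $\mathrm{TV}(\widetilde q,\rho_N)\le\mathbb E_{\rho_N}\ell$, which is also true when $\ell\equiv1$. The Cauchy–Schwarz inequality gives

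$$\mathbb E\big[\mathrm{TV}(\widetilde q,\rho_N)\,\mathbb I\{\rho_N\text{ is tame}\}\big]\le e^{3L/2}e^{-15L/2}=e^{-6L}.\tag{11}$$

Since $\varepsilon\ge e^{-L}$, Lemma 10 and Markov's inequality imply

$$\mathbb P\big(\mathrm{TV}(\widetilde q,p)\ge\varepsilon\big)\ge1/300.\tag{12}$$

*Proof of Theorem 7.* Take $N=N_0$ and $n=\lfloor c_2m/(200\eta^2)\rfloor$. Then $n$ is of order $mN_0/\varepsilon^2$, and $n\le e^{2L}$.

We add the periodic factors one at a time. Conditioning on $\xi_1,\dots,\xi_{j-1}$ and applying Lemmas 9 and 10 gives

$$\mathrm{TV}(\mathbb E\rho_j^{\otimes n},\mathbb E\rho_{j-1}^{\otimes n})\le10e^{-3L}.$$

Summing over $j$ and using Eq. (11),

$$\mathrm{TV}(\mathbb E\,\widetilde q^{\otimes n},p^{\otimes n})\le10Ne^{-3L}+9e^{-3L}+ne^{-6L}\le e^{-L}.$$

A majority vote over a constant number $C_1$ of independent repetitions reduces both errors of a test to $10^{-3}$. Suppose that $C_1n^*(p,K_0+K,\varepsilon)\le n$. The resulting test rejects with probability at most $0.001$ under $p^{\otimes n}$. By Eq. (12), it rejects with probability at least $0.003$ under $\mathbb E\,\widetilde q^{\otimes n}$. This contradicts the last display. □

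## 6. Related Work and Discussion

**Testing graphical models.** Daskalakis et al. (2018) initiated the finite-sample study of testing Ising models, and Canonne et al. (2017) and Daskalakis & Pan (2017) that of Bayesian networks. Yang & Yoshida (2026) recently obtained a square-root saving for a monomer-dimer model. All variables are observed in these models. For RBMs, Blanca et al. (2021) proved computational hardness of identity testing, and Bresler et al. (2019) related learning to noisy parities. Those results concern running time. We know of no earlier information-theoretic testing lower bound of order $MK/\varepsilon^2$.

**Mixture lower bounds.** The cost $M/\varepsilon^2$ of detecting one hidden direction is familiar from Gaussian mixtures (Diakonikolas et al., 2017). Banks et al. (2018) studied detection thresholds for many Gaussian clusters by the second moment method. Bhattacharyya et al. (2022) use a fixed set of coordinates to select among hard instances, which leads to the square-root dependence described in Remark 6. The new step in Section 3 is to randomize the selection through a tree, together with Lemmas 2 and 3, which control the resulting overlaps.

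**Representation by RBMs.** Confining a hidden unit to a subcube is a standard device (Montúfar et al., 2011). Copies of a hidden unit with shifted biases appear in Nair & Hinton (2010). Martens et al. (2013) represent symmetric functions by combining convex terms with a compensating quadratic. Periodic perturbations in hidden directions are related to the constructions of Diakonikolas et al. (2017) and Bruna et al. (2021). Section 5 builds on these ideas. It uses only polylogarithmically many hidden units per direction, and it applies to every unfrozen null.

**Density estimation.** Our upper bound is the minimum-distance method of Yatracos (see Devroye & Lugosi, 2001). Devroye et al. (2020) used the same method to find the minimax learning rate for Ising models.

## 7. Applications

### 7.1. Kernel Stein Tests

Let $\kappa$ be a symmetric function with $\mathbb E_{\mathbf x'\sim p}\,\kappa(\mathbf x,\mathbf x')=0$ for every $\mathbf x$, and consider

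$$\widehat{\mathbb S}:=\frac1{n(n-1)}\sum_{i\ne j}\kappa(\mathbf x_i,\mathbf x_j).$$

By Stein's identity, the KDSD statistic has this form for every base kernel and every Stein operator characterized by Yang et al. (2018). So does the one-sample version of the maximum mean discrepancy (Gretton et al., 2012).

**Theorem 12.** *Under the hypotheses of Theorem 7, for every such $\kappa$ there is a $q\in\mathcal R_{M,K_0+K}$ with $\mathrm{TV}(p,q)\ge\varepsilon$ such that, for all $2\le n\le e^L$,*

$$|\mathbb E_q\widehat{\mathbb S}|\le e^{-L}\big(\mathbb E_p\widehat{\mathbb S}^2\big)^{1/2},\qquad\mathbb E_q\widehat{\mathbb S}^2\le2\,\mathbb E_p\widehat{\mathbb S}^2 .$$

*Proof.* Use the construction of Section 5 with $N=1$. Norms refer to $L^2(p)$ or $L^2(p\otimes p)$. Let $\mathcal K$ be the integral operator with kernel $\kappa$, so that $\mathcal K1=0$.

The covariance $G(\mathbf x,\mathbf x')=\mathbb E[\xi(\mathbf x)\xi(\mathbf x')]$ satisfies $\|G\|\le2e^{-20L}$, by Eq. (13) in the Appendix. Hence $\mathbb E\|\mathcal K\xi_1\|^2\le2e^{-20L}\|\kappa\|^2$. Lemma 11 gives $\mathbb E\|f_1\ell\|^2\le2e^{-15L}$. Unless $\ell\equiv1$, the likelihood ratio is

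$$\psi:=\frac{\widetilde q}{p}=\frac{1+\xi_1-f_1\ell}{Z_1-\mathbb E_p[f_1\ell]}.$$

By Markov's inequality and Lemma 10, with probability at least $1-e^{-L}$ the denominator is at least $0.99$, and

$$0\le\psi\le1.27,\qquad\|\mathcal K\psi\|\le e^{-3L}\|\kappa\|.$$

By Eq. (12), some realization $q$ with these properties is $\varepsilon$-far from $p$.

Now $\mathbb E_p\widehat{\mathbb S}^2=2\|\kappa\|^2/(n(n-1))$, and $|\mathbb E_q\widehat{\mathbb S}|=|\langle\psi,\mathcal K\psi\rangle|\le1.27e^{-3L}\|\kappa\|$. The variance formula for U-statistics gives

$$\operatorname{Var}_q\widehat{\mathbb S}\le\frac4n\,(1.27)\,\|\mathcal K\psi\|^2+(1.27)^2\,\mathbb E_p\widehat{\mathbb S}^2 .$$

Both claims follow from $n\le e^L$. □

If $K\ge M$, $K/\varepsilon$ is polynomial in $M$, and $M$ is large, we may take $L=cM^{1/3}$. A test that rejects when $\widehat{\mathbb S}$ exceeds $t$ null standard deviations then has power at most $2/t^2$ against $q$, for all $n\le\exp\{cM^{1/3}\}$. When $K_0$ is also polynomial in $M$, the test of Theorem 5 needs only polynomially many samples. Theorem 12 concerns kernels fixed before seeing the data, while Theorems 5 and 7 also cover learned kernels.

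### 7.2. Other Tasks and Models

**Two-sample testing and learning.** Under the conditions of Theorem 5, with $\varepsilon\le\varepsilon_0/3$, the same bounds hold for two further tasks: testing whether two unknown members of $\mathcal R_{M,K}$ are equal or $\varepsilon$-far, and estimating one to accuracy $\varepsilon$.

For the upper bounds, use Eq. (7). Either compare the two empirical distributions on $\mathcal A$, or choose a member of $\mathcal R_{M,K}$ that nearly minimizes the discrepancy from $\widehat q_n$ on $\mathcal A$. For the lower bounds, note that each task yields a test of $p_0$. A two-sample test can be given simulated uniform samples, and an estimate of accuracy $\varepsilon$ gives a test at distance $3\varepsilon$. In the minimax sense, exact knowledge of the null RBM therefore saves at most a logarithmic factor over having only samples from it.

**Latent class models.** The pmf in Eq. (6) is a mixture of $3N$ product distributions. For $3\le K\le2^{\sqrt{M/2}}$, take $k=\lfloor\log_2(K/3)\rfloor$ in the proof of Theorem 5. It follows that testing uniformity against mixtures of $K$ product distributions on $M\ge16$ bits requires $\Omega(MK/\varepsilon^2)$ samples. The pmf of such a mixture is a polynomial of degree at most $M+1$ in $K(M+1)$ parameters. So the upper bound of Theorem 5 holds for this class as well.

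## 8. Conclusion

We have determined the minimax sample complexity of goodness-of-fit testing for RBMs with $2\le K\le2^{\sqrt{M/2}}$ hidden units, up to one logarithmic factor, and found that it agrees with that of learning. Up to polylogarithmic factors, the same cost applies to every unfrozen null of polynomial size once the alternatives have enough additional hidden units, and statistics with a fixed kernel can fall far short of it. Two questions remain open: the exact logarithmic factor, and the cost of testing a given RBM against alternatives with no additional hidden units.

## Appendix

*Proof of Lemma 8.* Fix $\mathbf h$ with $\sum_iv_i(\mathbf h)\ge\delta M$. By Hoeffding's inequality for sampling without replacement, a uniformly random set $I$ of size $m$ has $\sum_{i\in I}v_i(\mathbf h)<\delta m/2$ with probability at most $e^{-\delta^2m/2}$. Averaging over $\mathbf h$, we can fix $I$ such that

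$$\mathbb P_{\mathbf h}\Big(\sum_{i\in I}v_i(\mathbf h)<\delta m/2\Big)\le2e^{-\delta^2m/2}.$$

Generate the $2r$ samples together with their hidden states, and condition on those states. Except with probability $4re^{-\delta^2m/2}$, none of them lies in the event above. The coordinates $D_i$ of the sum are conditionally independent. Their variances satisfy $V_i\le2r$ and $\sum_{i\in I}V_i\ge\delta rm$. So at least $\delta m/4$ coordinates have $V_i\ge\delta r/2$.

For such a coordinate, with conditional mean $\mu_i$,

$$\mathbb ED_i^2=\mu_i^2+V_i,\qquad\mathbb ED_i^4\le8\mu_i^4+8(3V_i^2+4V_i)\le C(\mu_i^2+V_i)^2 ,$$

where $C$ depends only on $\delta$. By the Paley–Zygmund inequality, $D_i^2\ge\delta r/4$ with probability at least a positive constant depending on $\delta$. By the Chernoff bound, this happens for at least $cm$ coordinates, except with probability $e^{-cm}$. In that case, $\|\mathbf D\|_2^2\ge c\delta rm/4$. Since $r\le m$, the total failure probability is at most $e^{-2c_2m}$ for a small enough $c_2$ and all $m\ge m_0$. □

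*Proof of Lemma 10.* Put $s=\eta\sqrt N=40\varepsilon\le1/12$. Averaging first over the phase and then over $\boldsymbol\omega$ gives

$$G(\mathbf x,\mathbf x'):=\mathbb E[\xi(\mathbf x)\xi(\mathbf x')]=\sum_{k\ne0}\eta^{2k^2}\exp\Big\{-\frac{k^2\sigma^2\|(\mathbf x-\mathbf x')_I\|_2^2}{2m}\Big\}.$$

By the first claim of Lemma 9, applied to $p$,

$$0\le G\le3\eta^2,\qquad\mathbb E_{p\otimes p}\,G\le3\eta^2\,\mathbb E|\widehat p(\boldsymbol\omega)|^2\le12\eta^2e^{-40L}.\tag{13}$$

*Tameness.* We have $\mathbb EZ_j=1$ and

$$\operatorname{Var}Z_j=\mathbb E_{p\otimes p}(1+G)^j-1\le2N\,\mathbb E_{p\otimes p}G\le24s^2e^{-40L}.$$

So $|Z_j-1|\le s/100$, except with probability $e^{-3L}$. Also, $\mathbb E\,\mathbb E_pf_j^2\le e^{3s^2}\le2$. So $\mathbb E_pf_j^2\le e^{3L}/4$, except with probability $8e^{-3L}$. Together these bounds prove the first claim.

*Distance.* Fix $\mathbf x$. The variables $\xi_j(\mathbf x)$ are i.i.d., centered and bounded by $3\eta$. Their sum $X$ has variance $V\in[2s^2,3s^2]$, and

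$$\mathbb EX^4\le3V^2+9\eta^2V\le7.5V^2.$$

Hölder's inequality gives $\mathbb E|X|\ge\sqrt{V/7.5}\ge s/2$. Moreover,

$$\mathbb E(f_N(\mathbf x)-1-X)^2=(1+V/N)^N-1-V\le9s^4,\qquad\mathbb E(f_N(\mathbf x)-1)^2\le4s^2 .$$

Thus $Y:=\mathbb E_p|f_N-1|$ satisfies $\mathbb EY\ge s/2-3s^2\ge s/4$ and $\mathbb EY^2\le4s^2$. By the Paley–Zygmund inequality, $Y\ge s/8$ with probability at least $1/256$. If also $|Z_N-1|\le s/100$, then

$$\mathrm{TV}(\rho_N,p)\ge\frac{Y-|Z_N-1|}{2Z_N}\ge\frac s{20}=2\varepsilon .$$

Both events occur with probability at least $1/256-e^{-3L}\ge1/270$. □
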